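# Optimal Ordering of Search Directions in Random-Direction Algorithms with Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random-direction algorithm with common random numbers measures one directional derivative per time window, and the noises in successive windows are correlated. We ask in which order the directions should be taken. The objective is smooth and strongly concave with an interior maximizer, and the noise is exogenous, stationary, and exponentially mixing. Suppose that the gradient noise has a completely monotone autocovariance, as it does for reversible Markov noise. Then, among stationary direction sequences, the cycles through an orthonormal basis are exactly the minimizers of the leading steady-state loss, averaged over relabelings of the coordinates. With iterate averaging, such a cycle is also asymptotically minimax among all adaptive two-point procedures, over noises whose autocovariance is at most $\sigma^2e^{-\lambda|t|}$. The minimax constant is found in closed form. Both results rest on an inequality for sequences of rank-one matrices.

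**Key Words.** Random directions, stochastic approximation, correlated noise, optimal design, threshold controls.

## 1. Introduction

This paper determines the best sequence of search directions for a class of stochastic optimization algorithms. The question comes from Yin, Zhang, Yan, and Boukas (Ref. 1), who tune threshold levels by simultaneous perturbation (Ref. 2) with common random numbers. Their algorithm cuts one stationary noise record into windows of fixed length $T$ and draws a fresh Bernoulli direction for each window. Because $T$ stays fixed, neighboring windows see correlated noise, and a direction that overlaps a recent one partly repeats a measurement. Thus the joint law of the directions matters, and one may ask which joint law is best.

We first recall what is known. Sadegh and Spall (Ref. 3) and Ma and Huang (Ref. 4) optimized the distribution of a single perturbation. Kleinman, Spall, and Naiman (Ref. 5) found the asymptotic covariance under common random numbers. Deterministic sequences, including Hadamard cycles, were proposed in Refs. 6–7, and orthogonal directions were studied in Ref. 8. Lauand and Meyn (Ref. 9) analyzed exploration with memory for one-measurement algorithms with noise-free observations.

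The closest work is that of Prokhorov, Chebykin, Gasnikov, and Beznosikov (Ref. 10). For two-point feedback in dimension $r$, with Markov noise of mixing time $t_{\rm mix}$, they proved that the complexity scales as $r+t_{\rm mix}$, up to constant and logarithmic factors. They explain this scaling by a round-robin over the coordinates, and their algorithm uses independent directions. Bounds of this precision cannot separate the two choices, and to our knowledge no direction sequence has been shown to be exactly optimal under correlated noise.

We obtain the exact optimum in two senses.

* For completely monotone noise, orthogonal cycles are the only optimal stationary designs once the loss is averaged over relabelings of the coordinates (Theorem 3.2). The cycle requires no knowledge of the Hessian or of the noise. Directions with entries $\pm1$ can reach this optimum if and only if a Hadamard matrix of order $r$ exists.
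* No adaptive choice of query points, combined with any estimator, improves on the averaged cycle in the asymptotic minimax sense (Theorem 3.3 and Corollary 3.2). This gives an exact constant in place of the order $r+t_{\rm mix}$. Our class is specified by the decay of correlations, whereas Ref. 10 uses a total-variation mixing time and gives nonasymptotic bounds.

Section 2 formulates the problem. Section 3 computes the cost of a design, minimizes it, and treats adaptive procedures. Section 4 gives examples, including the limits of the optimality of cycles. Section 5 closes with some remarks.

## 2. Formulation

Let $r\ge2$, and let $\xi(t)$, $t\in\mathbb R$, be a stationary process whose law does not depend on the parameter $\theta\in\mathbb R^r$. We wish to maximize $J(\theta)=EG(\theta,\xi(0))$ over a compact convex set $H$. Put

$$G_n(\theta)=\frac1T\int_{nT}^{(n+1)T}G(\theta,\xi(t))\,dt .$$

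Starting from $\theta_0\in H$, consider

$$\theta_{n+1}=\Pi_H(\theta_n+\epsilon V_nY_n),\qquad Y_n=\frac{G_n(\theta_n+\delta\Delta_n)-G_n(\theta_n-\delta\Delta_n)}{2\delta}. \tag{1}$$

Here $\Pi_H$ is the projection onto $H$, and $0<\delta\le\sqrt\epsilon$. The direction of measurement $\Delta_n$ and the direction of update $V_n$ may differ. We call $\{(\Delta_n,V_n)\}$ a *design* and write $X_n=V_n\Delta_n'$.

The design of Ref. 1 has $V_n=\Delta_n$ with independent $\pm1$ entries. A design is an *orthogonal cycle* if, almost surely, $X_n=ru_nu_n'$, where $u_1,\dots,u_r$ is an orthonormal basis and $X_{n+r}=X_n$. For instance, one may run through the vectors $V_n=\Delta_n=\sqrt r\,u_n$ of a fixed basis from a uniformly random starting position.

For matrices, $\langle X,Z\rangle=\operatorname{tr}XZ'$ and $\|X\|^2=\langle X,X\rangle$. The $L^p$ norm is $\|\cdot\|_p$, and $C$ denotes a constant that may change between lines.

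**Example 2.1.** A plant makes $r$ products, each under a hedging-point policy with threshold $\theta_i$. The inventory vector is $\theta-\xi(t)$, where $\xi(t)$ is the vector of shortfalls. Model the shortfalls as independent stationary reflected Brownian motions with negative drift, or as independent stable $M/M/1$ queue lengths. Then $\xi$ is a reversible Markov process with a spectral gap. Take $G(\theta,\xi)=-\psi(\theta-\xi)$, where the cost $\psi$ is strongly convex with a bounded Lipschitz Hessian. If $H$ is large enough, conditions (A1), (A2), and (A4) below hold.

## 3. Asymptotic Properties

### 3.1. The Cost of a Design

We use the following conditions.

**(A1)** $G(\cdot,\xi)$ is twice differentiable, with a Hessian that is bounded and Lipschitz uniformly in $\xi$, and $G(\theta,\xi(0))$ is integrable. On $H$, $\nabla^2J\preceq-\mu I$ with $\mu>0$. The maximizer $\theta^*$ is interior to $H$.

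**(A2)** $\xi$ is strongly mixing at an exponential rate, and $g(t)=G_\theta(\theta^*,\xi(t))$ has moments of all orders.

**(A3)** The design is bounded, strictly stationary, and independent of $\xi$. Moreover, $EX_0=I$ and $\|\sum_{j=1}^L(X_j-I)\|_p\le C_p\sqrt L$ for all $p$ and $L$.

**Remark 3.1.** The normalization $EX_0=I$ gives all designs the same mean dynamics $\dot\theta=\nabla J(\theta)$, so they can be compared at equal stepsize. The last bound in (A3) holds for independent, periodic, and irreducible finite-state Markov designs.

Write $A=\nabla^2J(\theta^*)$, $g_n=\nabla G_n(\theta^*)$, $R_k=Eg_0g_k'$, and $c_k=\operatorname{tr}R_k$. The *cost* of a design is

$$\mathcal C(X)=\sum_{k\in\mathbb Z}E\operatorname{tr}(X_0R_kX_k'). \tag{2}$$

Let $n_\epsilon=\lceil\epsilon^{-21/20}\rceil$.

**Theorem 3.1.** Assume (A1)–(A3).

(i) As $\epsilon\to0$, uniformly in $n\ge n_\epsilon$,
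$$J(\theta^*)-EJ(\theta_n)=\epsilon\,\mathcal C(X)/4+o(\epsilon).$$

(ii) Let $\epsilon=N^{-9/10}$, and let $\bar\theta_N$ be the average of $\theta_n$ over $n_\epsilon\le n<N$. Then
$$NE|\nabla J(\bar\theta_N)|^2\to\mathcal C(X).$$

Both limits are uniform over problems that share the constants in (A1)–(A2) and a positive lower bound on $\operatorname{dist}(\theta^*,\partial H)$.

Results of this type are standard in stochastic approximation and iterate averaging (Refs. 11–12). We give a proof because we need uniform convergence of moments, with periodic designs allowed.

**Proof.** *Step 1: A linear comparison process.* Let $\{\eta_j\}$ be centered, stationary, and exponentially strongly mixing, with all moments. For nonrandom matrices $B_j$ and $p\ge2$,

$$\Big\|\sum_j B_j\eta_j\Big\|_p\le C_p\Big(\sum_j\|B_j\|^2\Big)^{1/2}. \tag{3}$$

Indeed, let $E_j$ denote conditioning on the past up to $j$. Write $\eta_j=\sum_{k\ge0}(E_{j-k}-E_{j-k-1})\eta_j$ and apply Burkholder's inequality for each $k$. The bounds are summable, because $\|E_0\eta_k\|_p\le C\alpha_k^{1/(2p)}\|\eta_0\|_{2p}$, where $\alpha_k$ is the mixing coefficient (Ref. 13).

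Put $B=I+\epsilon A$, and define

$$y_n=\epsilon\sum_{j\ge0}B^jX_{n-1-j}g_{n-1-j},\qquad e_n=\theta_n-\theta^*-y_n.$$

Conditioning on the design in (3) gives $\|y_n\|_p\le C_p\sqrt\epsilon$. We claim that, for small $\epsilon$,

$$\|e_n\|_p\le C_p\,\epsilon^{3/5},\qquad n\ge n_\epsilon. \tag{4}$$

*Step 2: Proof of (4).* Set

$$a=1/80,\quad L=\lceil\epsilon^{-1/4}\rceil,\quad \bar y=\epsilon^{1/2-a},\quad \Lambda=2\epsilon^{-a}L^{-1/2},\quad d=L\epsilon^{1-a}.$$

Consider the $\lfloor n_\epsilon/L\rfloor$ consecutive blocks of length $L$ that end at time $n$. The function

$$\zeta_j(\theta)=X_j[\nabla G_j(\theta)-g_j]-\nabla J(\theta)$$

vanishes at $\theta^*$. Its Jacobian $X_j[\nabla^2G_j-\nabla^2J]+(X_j-I)\nabla^2J$ is bounded and Lipschitz. By (3) and (A3), at each fixed $\theta$ a block average of these Jacobians has $L^p$ norm at most $C_pL^{-1/2}$.

Let $\Omega$ be the event that $|g_j|\le\epsilon^{-a}$ and $|y_j|\le\bar y$ throughout the blocks, and that every block average of the Jacobians has norm at most $\Lambda$ on all of $H$. Markov's inequality and a union bound over an $\epsilon$-net of $H$ give $P(\Omega^c)=O(\epsilon^q)$ for every $q$.

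Work on $\Omega$, where $\theta^*+y_j\in H$. Taylor's formula gives

$$V_jY_j=\nabla J(\theta_j)+X_jg_j+\zeta_j(\theta_j)+O(\epsilon),\qquad Ay_j=\nabla J(\theta^*+y_j)+O(\bar y^2).$$

Since $\Pi_H$ is nonexpansive, $|e_{j+1}|\le|e_j+\epsilon w_j|$, where

$$w_j=\nabla J(\theta_j)-\nabla J(\theta^*+y_j)+\zeta_j(\theta_j)+O(\bar y^2).$$

We have $|w_j|\le C(|e_j|+\bar y)$ and $\epsilon\le\bar y^2$. Hence strong concavity yields

$$|e_{j+1}|^2\le|e_j|^2+\epsilon\big[-\mu|e_j|^2+2e_j'\zeta_j(\theta_j)+C\bar y^4\big].$$

In a block that starts at $l$, both $\theta_j$ and $e_j$ move by at most $Cd$, and $d\le\bar y$. Therefore,

$$|e_j|^2\ge|e_l|^2/2-Cd^2,\qquad e_j'\zeta_j(\theta_j)\le e_l'\zeta_j(\theta_l)+Cd(|e_l|+\bar y).$$

The block average of $\zeta_j(\theta_l)$ has norm at most $\Lambda(|e_l|+\bar y)$. Summing over the block and using Young's inequality, we obtain

$$|e_{l+L}|^2\le(1-\mu\epsilon L/4)|e_l|^2+C\epsilon L(\Lambda^2\bar y^2+d\bar y+\bar y^4).$$

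The last parenthesis is $O(\epsilon^{6/5})$. Iteration over the blocks gives $|e_n|^2\le C\epsilon^{6/5}$ on $\Omega$. Off $\Omega$, use $|e_n|\le C+|y_n|$. This proves (4).

*Step 3: The two limits.* The matrices $\Gamma_k=E[X_0R_kX_k']$ decay exponentially. Summing geometric series,

$$-Ey_n'Ay_n=\epsilon\sum_k\operatorname{tr}\big[(2I+\epsilon A)^{-1}B^{|k|}\Gamma_k\big]=\epsilon\,\mathcal C(X)/2+o(\epsilon).$$

Taylor's formula and (4) now give (i).

For (ii), put $M=N-n_\epsilon\sim N$. Summing the recursion for $y_n$ gives

$$\frac1M\sum_nAy_n=-\frac1M\sum_nX_ng_n+\frac{y_N-y_{n_\epsilon}}{\epsilon M}.$$

In $L^2$, the last term is $O(N^{-0.55})$, the average of the $e_n$ is $O(N^{-0.54})$, and $|\bar\theta_N-\theta^*|^2$ is $O(N^{-0.9})$. Finally, $M^{-1}E|\sum_nX_ng_n|^2\to\mathcal C(X)$. All the estimates depend only on the constants named in the theorem. □

**Remark 3.2.** With the whole gradient available ($X_n=I$), the cost is $\mathcal C_0=\sum_kc_k$. Every design has $\mathcal C(X)\ge\mathcal C_0$, since the difference is the long-run variance of $(X_n-I)g_n$. For Bernoulli directions, (2) gives

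$$\mathcal C_{\rm Ber}=\mathcal C_0+(r-1)c_0.$$

The corresponding extra term is discarded in Section 3.2 of Ref. 1 by means of the identity $\Delta_n'\Delta_n=1$. As $\Delta_n'\Delta_n=r$, the term must be retained.

For an orthogonal cycle, $X_k'X_0$ equals $rX_0$ if $r$ divides $k$, and it vanishes otherwise. Thus every orthogonal cycle has the cost

$$\kappa=r\sum_{k\in\mathbb Z}c_{rk}. \tag{5}$$

### 3.2. The Optimal Design

We add a condition on the shape of the correlations.

**(A4)** The function $\gamma(t)=Eg(0)'g(t)$ has the form $\int_{(0,\infty)}e^{-\lambda|t|}\,\nu(d\lambda)$, where $\nu$ is a nonzero finite positive measure and $\int\lambda^{-1}\nu(d\lambda)<\infty$.

By the spectral theorem, (A4) holds whenever $\xi$ is a reversible Markov process with a spectral gap and $g\not\equiv0$. The next lemma is the main step.

**Lemma 3.1.** Let $\{X_n\}$ be a strictly stationary sequence of real $r\times r$ matrices of rank at most one, with $E\|X_0\|^2<\infty$. Put $\tau=E\operatorname{tr}X_0$ and $q_k=E\langle X_0,X_k\rangle$. Then $q_0\ge\tau^2$ and, for $0<\rho<1$,

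$$\frac{q_0}{1+\rho}+\sum_{k\ge1}\rho^{k-1}q_k\ \ge\ \tau^2\Big[\frac1{1+\rho}+\frac{\rho^{r-1}}{1-\rho^r}\Big]. \tag{6}$$

If $\tau>0$ and both inequalities are equalities, then almost surely $X_n=\tau u_nu_n'$, where $u_1,\dots,u_r$ are orthonormal and $X_{n+r}=X_n$.

**Proof.** We may assume $\tau\ge0$. Write $X_n=v_nu_n'$ with $|u_n|=1$, and let $P_n=I-u_nu_n'$. If $X_n=0$, take a fixed unit vector for $u_n$. The first inequality follows from $\|X_n\|=|v_n|\ge|u_n'v_n|$.

Define the stationary sequences

$$S_n=\sum_{j\ge0}\rho^jX_{n-j},\qquad W_n=S_n+S_{n-1}=X_n+(1+\rho)S_{n-1},\qquad Z_n=S_{n-1}P_n.$$

Expanding the square gives

$$E\|W_0\|^2=\frac{2(1+\rho)}{1-\rho}\Big[\frac{q_0}{1+\rho}+\sum_{k\ge1}\rho^{k-1}q_k\Big],\qquad E\operatorname{tr}W_0=\frac{2\tau}{1-\rho}. \tag{7}$$

Let $s_1(\cdot)\ge s_2(\cdot)\ge\cdots$ denote singular values. Since $X_nP_n=0$, we have $W_nP_n=(1+\rho)Z_n$. Also, $Z_n$ has rank at most $r-1$. Therefore,

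$$\|W_n\|^2=|W_nu_n|^2+(1+\rho)^2\sum_{j<r}s_j(Z_n)^2,\qquad \operatorname{tr}W_n\le|W_nu_n|+(1+\rho)\sum_{j<r}s_j(Z_n). \tag{8}$$

Next, $S_nP_n=\rho Z_n$, and so

$$Z_{n+1}=\rho Z_nP_{n+1}+(S_nu_n)(u_n'P_{n+1}).$$

The last term has rank at most one, and multiplication by a projection does not increase singular values. By Weyl's interlacing inequality,

$$s_{j+1}(Z_{n+1})\le\rho\,s_j(Z_n).$$

By stationarity, the numbers $\bar s_j=Es_j(Z_0)$ satisfy $\bar s_{j+1}\le\rho\bar s_j$.

Put $w_j=\rho^{j-1}$ for $1\le j<r$. Both $w_j$ and $\bar s_j/w_j$ are nonincreasing, so

$$0\le\sum_{i<j}(w_i-w_j)(w_j\bar s_i-w_i\bar s_j)=\Big(\sum w_j\Big)\Big(\sum w_j\bar s_j\Big)-\Big(\sum w_j^2\Big)\Big(\sum\bar s_j\Big).$$

The Cauchy–Schwarz inequality then gives

$$\sum\bar s_j\le\sqrt D\,|\bar s|,\qquad D=\frac{(\sum w_j)^2}{\sum w_j^2},\qquad 1+D=\frac{2(1-\rho^r)}{(1-\rho)(1+\rho^{r-1})}. \tag{9}$$

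Combining (8) and (9) with the Cauchy–Schwarz and Jensen inequalities,

$$E\operatorname{tr}W_0\le E|W_0u_0|+(1+\rho)\sqrt D\,|\bar s|\le\sqrt{1+D}\,\big(E\|W_0\|^2\big)^{1/2}. \tag{10}$$

By (7), the left side of (6) is thus at least

$$\frac{\tau^2(1+\rho^{r-1})}{(1+\rho)(1-\rho^r)},$$

which is the right side of (6).

Suppose now that $\tau>0$ and both inequalities are equalities. From $q_0=\tau^2$ we get $X_n=\tau u_nu_n'$, so $S_n$ is symmetric and nonnegative definite. Equality in (8)–(10) has three consequences:

* $\operatorname{tr}Z_n=\sum_js_j(Z_n)$, so $Z_n$ is symmetric;
* $|W_nu_n|$ is nonrandom;
* $s_j(Z_n)=s\rho^{j-1}$ for $j<r$, with a nonrandom $s>0$.

By the first, $S_{n-1}$ commutes with $P_n$, so $S_{n-1}u_n=\beta u_n$. By the second, $\beta$ is nonrandom. By the third, the spectra of $S_{n-1}$ and $S_n=\rho S_{n-1}+\tau u_nu_n'$ are

$$\{s,s\rho,\dots,s\rho^{r-2},\beta\}\quad\text{and}\quad\{s\rho,\dots,s\rho^{r-1},\tau+\rho\beta\}.$$

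These coincide by stationarity, which forces $\beta=s\rho^{r-1}$ and $\tau+\rho\beta=s$. Hence the eigenvalues are simple. Each step keeps the eigenvectors, moves the last one, $u_n$, to the first place, and moves the others down one place. So $u_n$ cycles through the eigenbasis, up to sign. □

**Remark 3.3.** That a low-rank displacement forces geometric decay of singular values is familiar in numerical linear algebra (Ref. 14). For $V_n=\Delta_n$ of constant length, (6) can also be reached through the linear programming bound for regular polygons of Cohn and Kumar (Ref. 15), applied to the spectral measure of $\{X_n\}$. That route needs $q_k\ge0$, which fails for general $V_n$. Section 3.3 requires the general case.

To pass from (6) to window averages, first let $\gamma(t)=e^{-\lambda|t|}$, $h=\lambda T$, and $\rho=e^{-h}$. Integration gives

$$c_0=\frac{2(h-1+\rho)}{h^2},\qquad c_k=\frac{(1-\rho)^2}{h^2}\rho^{|k|-1}\quad(k\ne0).$$

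Consequently,

$$\sum_kc_kq_k=\phi\,q_0+\frac{2(1-\rho)^2}{h^2}\Big[\frac{q_0}{1+\rho}+\sum_{k\ge1}\rho^{k-1}q_k\Big],\qquad \phi=\frac{2h-4\tanh(h/2)}{h^2}>0. \tag{11}$$

The bounds of Lemma 3.1 are the values taken when $q_k=\tau^2$ for $k$ divisible by $r$ and $q_k=0$ otherwise. Integrating (11) against $\nu$, we conclude that, under (A4), every sequence as in the lemma satisfies

$$\sum_kc_kq_k\ge\tau^2\kappa/r. \tag{12}$$

From now on, $\phi>0$ denotes the integrated coefficient. By (7), the bracket in (11) comes from the autocorrelation of a filter. Hence $c_k-\phi1_{\{k=0\}}$ is a nonnegative definite sequence.

A design can profit from knowing which coordinates are noisy. To compare designs that lack this knowledge, let $\bar{\mathcal C}(X)$ be the average of $\mathcal C(OXO')$ over all signed permutation matrices $O$. We have $\bar{\mathcal C}=\mathcal C$ if the $R_k$ are multiples of $I$. The same holds if the law of the design is invariant under signed permutations, as in Ref. 1.

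**Theorem 3.2.** Under (A1)–(A4), $\bar{\mathcal C}(X)\ge\kappa$. Equality holds if and only if the design is an orthogonal cycle.

**Proof.** The average of $O'R_kO$ is $c_kI/r$. Therefore,

$$\bar{\mathcal C}(X)=\frac1r\sum_kc_kq_k. \tag{13}$$

Apply (12) with $\tau=r$. Since $\phi>0$, equality forces $q_0=r^2$ and equality in (6) for some $\rho\in(0,1)$. Lemma 3.1 then shows that the design is an orthogonal cycle. The converse is (5). □

**Corollary 3.1.** Under (A1), (A2), and (A4), a design satisfying (A3) with $\Delta_n\in\{-1,1\}^r$ and $\bar{\mathcal C}(X)=\kappa$ exists if and only if there is a Hadamard matrix of order $r$.

**Proof.** In an orthogonal cycle, $\Delta_1,\dots,\Delta_r$ are orthogonal. Conversely, the rows of a Hadamard matrix define such a cycle. □

### 3.3. Adaptive Procedures

An *$N$-window procedure* chooses two points $\theta_n^\pm$ in each of $N$ consecutive windows and observes $G_n(\theta_n^+)-G_n(\theta_n^-)$. The points may depend on all earlier observations and on an independent randomization. At the end, the procedure returns an arbitrary estimate $\hat\theta$.

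**Theorem 3.3.** Let $\gamma$ be as in (A4), and let $\xi$ be a centered stationary Gaussian process with covariance $\gamma(t)I/r$. Let

$$G(\theta,\xi)=\theta'A\theta/2+\theta'(b+\xi),$$

where $A\prec0$ and $\gamma$ are known, and $b$ is an unknown point of a fixed cube. Then

$$\liminf_{N\to\infty}\ N\,\inf\,\sup_bE|\nabla J(\hat\theta)|^2\ge\kappa,$$

where the infimum is over all $N$-window procedures.

**Proof.** *Step 1: A finite form of (12).* Let $X_1,\dots,X_N$ be nonrandom matrices of rank at most one, and put

$$Q=\sum_{i,j}c_{i-j}\langle X_i,X_j\rangle\ge\phi\sum_i\|X_i\|^2.$$

Append $L$ zero matrices, repeat with period $M=N+L$, and shift by a uniform random amount. For the resulting stationary sequence, $\tau=M^{-1}\sum_i\operatorname{tr}X_i$ and

$$M\sum_kc_kq_k=\sum_{i,j=1}^N\sum_{l\in\mathbb Z}c_{i-j+lM}\langle X_i,X_j\rangle.$$

Let $\eta_L=\sum_{|k|>L}c_k$. The terms with $l\ne0$ have lags exceeding $L$, so they contribute at most $\eta_L\sum_i\|X_i\|^2\le\eta_LQ/\phi$. Thus (12) gives

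$$(1+\eta_L/\phi)\,Q\ge\frac{\kappa}{r(N+L)}\Big(\sum_i\operatorname{tr}X_i\Big)^2. \tag{14}$$

*Step 2: The information in a fixed design.* Let $U$ be an $N\times r$ matrix with unit rows $u_i'$. The observations $z_i=u_i'(b+g_i)$ are Gaussian with mean $Ub$ and covariance

$$K=[c_{i-j}u_i'u_j/r]\succeq(\phi/r)I.$$

Their information matrix is $\mathcal I(U)=U'K^{-1}U$. Let $v_i'$ be the rows of $K^{-1}U$, and take $X_i=v_iu_i'$. Then $\sum_i\operatorname{tr}X_i=\operatorname{tr}\mathcal I(U)$ and $Q=r\operatorname{tr}\mathcal I(U)$. By (14), for every $U$,

$$\operatorname{tr}\mathcal I(U)\le r^2(N+L)(1+\eta_L/\phi)/\kappa. \tag{15}$$

*Step 3: Adaptivity.* Condition on the randomization. Since $A$ is known, the observation in window $i$ is a function of $z_i=u_i'(b+g_i)$, where $u_i$ is a unit vector determined by $z_1,\dots,z_{i-1}$. We may suppose that $z_i$ itself is observed.

By induction on $i$, the conditional law of the noise given $z_1,\dots,z_i$ is the same as if the realized $u_1,\dots,u_i$ had been fixed in advance. Hence the likelihood is the Gaussian density of Step 2, evaluated at $U=U(z)$.

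We now use the van Trees argument (Ref. 16). After a translation, the cube is $[-a,a]^r$. Give $b$ the prior density proportional to $\prod_i\cos^2(\pi b_i/2a)$, and let $\ell(b)$ be the logarithm of the posterior density. The Hessian of $\ell$ is that of the log prior minus $\mathcal I(U)$. The posterior density and its gradient vanish on the boundary of the cube. With $\hat b=-A\hat\theta$, integration by parts therefore gives

$$E(\hat b-b)'\nabla\ell=r,\qquad E|\nabla\ell|^2=-E\operatorname{tr}\nabla^2\ell=r\pi^2/a^2+E\operatorname{tr}\mathcal I(U).$$

Since $\nabla J(\hat\theta)=b-\hat b$, the Cauchy–Schwarz inequality and (15) yield

$$\sup_bE|\nabla J(\hat\theta)|^2\ge\frac{r^2}{r\pi^2/a^2+r^2(N+L)(1+\eta_L/\phi)/\kappa}.$$

Take $L=\lceil\sqrt N\rceil$ and let $N\to\infty$. □

We can now state the minimax result, which needs neither reversibility nor the Markov property. Fix $H,\mu,\sigma,\lambda$. Let $\mathcal P$ be the class of problems that satisfy (A1)–(A2) with fixed constants, have $\operatorname{dist}(\theta^*,\partial H)$ bounded below by a fixed positive number, and obey

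$$Eg(0)'g(t)\le\sigma^2e^{-\lambda|t|}.$$

We take these constants generous enough that $\mathcal P$ contains the following problems, for $b$ in some cube. Each is a problem of Theorem 3.3, with $A=-\mu I$ and $\gamma(t)=\sigma^2e^{-\lambda|t|}$, to which a term $s\,\xi_0(t)$ is added. Here $s\ge0$ is arbitrary, and $\xi_0$ is a fixed independent scalar Ornstein–Uhlenbeck process. This term does not affect gradients or differences.

**Corollary 3.2.** Let $h=\lambda T$. For $N$-window procedures with $\hat\theta\in H$,

$$\lim_{N\to\infty}N\inf\,\sup_{\mathcal P}E[J(\theta^*)-J(\hat\theta)]=\frac{\kappa^*}{2\mu},$$

where

$$\kappa^*=\frac{2\sigma^2r}{h}\left[1-\frac{2}{h\,[\coth(h/2)+\coth((r-1)h/2)]}\right]. \tag{16}$$

The limit is attained by $\bar\theta_N$ of Theorem 3.1(ii) with any orthogonal cycle. The limit is unchanged if both values $G_n(\theta_n^\pm)$ are observed, provided that the query points lie in a fixed bounded neighborhood of $H$.

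**Proof.** Summing (5) for $\gamma(t)=\sigma^2e^{-\lambda|t|}$ gives (16). Each $c_k$ is an average of values of $\gamma$, so an orthogonal cycle costs at most $\kappa^*$ throughout $\mathcal P$. Also,

$$J(\theta^*)-J(\theta)\le|\nabla J(\theta)|^2/(2\mu)\quad\text{on }H,$$

with equality for the Gaussian problems above. Theorems 3.1(ii) and 3.3 now give the limit.

Suppose that both values are observed, and fix $N$. Condition on $g_1,\dots,g_N$ and the randomization. The sums of the two values are $2s$ times the window averages of $\xi_0$, shifted by predictable amounts of size at most $C(1+\max_i|g_i|)$. Those window averages form a nondegenerate Gaussian vector. So the relative entropy between the shifted and unshifted laws is $O(s^{-2}(1+\max_i|g_i|)^2)$.

Hence, as $s\to\infty$, the procedure can be imitated, with vanishing error in total variation, by one that sees only the differences and simulates the sums. Since the loss is bounded on $H$, the lower bound persists. □

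## 4. Numerical Examples

**Example 4.1.** Let $\gamma(t)=\sigma^2e^{-\lambda|t|}$, so that $\mathcal C_0=2\sigma^2/h$. As $h\to0$ with $r$ fixed, Remark 3.2 and (16) give

$$\frac{\mathcal C_{\rm Ber}}{\mathcal C_0}=1+\frac{(r-1)h}{2}+O(h^2),\qquad \frac{\kappa^*}{\mathcal C_0}=1+\frac{(r-1)^2h^2}{12}+O(h^4).$$

Thus the price of seeing only one direction per window is linear in the window length for Bernoulli directions, and quadratic for the optimal order. Table 1 evaluates the exact formulas.

Table 1. Cost relative to the full gradient, $r=8$.

| $h=\lambda T$ | 0.01 | 0.1 | 0.3 | 1 | 3 |
|---|---|---|---|---|---|
| Bernoulli | 1.0349 | 1.339 | 1.952 | 3.575 | 5.783 |
| Orthogonal cycle | 1.0004 | 1.040 | 1.330 | 2.946 | 5.466 |

The gain in total cost is bounded. Under (A4), $\kappa\ge\max\{\mathcal C_0,rc_0\}$, so $\mathcal C_{\rm Ber}\le2\kappa$.

**Example 4.2.** In Theorem 3.2, complete monotonicity cannot be weakened to convexity and monotonicity on $[0,\infty)$. Let $r=3$, $T=1$, and $g(t)=[w(t)-w(t-4)]/\sqrt3$, where $w$ is a standard Brownian motion in $\mathbb R^3$. Then $\gamma(t)=(4-|t|)^+$ and

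$$(c_0,\dots,c_4)=(11/3,\,3,\,2,\,1,\,1/6),\qquad \mathcal C_0=16,\qquad\kappa=17.$$

Let $V_n=\Delta_n$ run through $(1,1,1)'$, $(1,-1,-1)'$, $(-1,1,-1)'$, $(-1,-1,1)'$ from a random starting position. Then $q_k=9$ if $4$ divides $k$, and $q_k=1$ otherwise. By (13), the cost is $16$. This design beats every orthogonal cycle and matches the full gradient.

**Example 4.3.** If the noise is anisotropic and known, the average over relabelings is no longer the natural criterion. For two thresholds, the case of the numerical study in Ref. 1, the cost itself can be minimized. Assume (A1)–(A2), with $r=2$ and $\xi$ a reversible Markov process, and suppose that $F=\sum_k(-1)^kR_k\succ0$. We show that

$$\min_X\mathcal C(X)=\mathcal C_0+2\sqrt{\det F}, \tag{17}$$

whereas $\kappa=\mathcal C_0+\operatorname{tr}F$.

By the spectral theorem, $Eg(0)g(t)'$ is a mixture of exponentials with nonnegative definite matrix weights. For each exponential, $\phi=\sum_k(-1)^kc_k$ in (11). Hence $R_k-F1_{\{k=0\}}$ is a covariance sequence. With $\tilde X_n=X_n-I$, it follows that

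$$\mathcal C(X)-\mathcal C_0=\sum_kE\operatorname{tr}(\tilde X_0R_k\tilde X_k')\ge E\operatorname{tr}(\tilde X_0F\tilde X_0')=E\|X_0F^{1/2}\|^2-\operatorname{tr}F.$$

Since $X_0F^{1/2}$ has rank at most one, the right side is at least $(\operatorname{tr}F^{1/2})^2-\operatorname{tr}F=2\sqrt{\det F}$.

For attainment, choose coordinates in which $F^{1/2}=\operatorname{diag}(f_1,f_2)$. Take $V_n=(\sqrt{f_1},\pm\sqrt{f_2})'$, with the sign alternating from a random start, and $\Delta_n=F^{-1/2}V_n$. Then $\tilde X_{n+1}=-\tilde X_n$ and $X_nF^{1/2}=V_nV_n'$. Both inequalities become equalities, which proves (17).

## 5. Concluding Remarks

For completely monotone noise, the best order of directions, on average over relabelings, is a cycle through an orthonormal basis. Under an exponential bound on the correlations, the averaged cycle is asymptotically minimax among all adaptive two-point procedures.

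The analysis assumes a smooth cost and a noise law that does not depend on the thresholds. It therefore does not cover the piecewise linear inventory cost or the price-dependent demand in the example of Ref. 1. We also leave open the minimization of $\mathcal C(X)$ for known anisotropic noise when $r\ge3$.
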